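# A short proof of the subgradient formula for probability functions of smooth convex inequality systems under Gaussian distribution

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 49J52.

*Key words and phrases.* Probability function, spheric-radial decomposition, Gaussian distribution, Clarke subdifferential, mean value inequality.

**Abstract**

We study the probability that a nondegenerate Gaussian vector satisfies finitely many continuously differentiable inequalities which depend on a parameter and are convex in the random vector. Assuming strict feasibility of the mean and an exponential growth condition, van Ackooij and Henrion showed that this probability is locally Lipschitz in the parameter and that its Clarke subdifferential lies in a set-valued integral over the sphere. We derive their theorem from one elementary mean value inequality, without the implicit function theorem and without subdifferential calculus. Under the same assumptions, the argument also shows that the inclusion is an equality.

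## 1 Introduction

This note concerns the probability function

$$\varphi(x):=\mathbb P\big(g_j(x,\xi)\le 0,\ j=1,\dots,p\big),\qquad x\in\mathbb R^n, \tag{1}$$

where $\xi$ is a random vector in $\mathbb R^m$. Our basic assumptions are:

$$\begin{array}{l} \text{each } g_j:\mathbb R^n\times\mathbb R^m\to\mathbb R \text{ is of class } C^1 \text{ and convex in its second argument;}\\ \xi\sim\mathcal N(0,R) \text{ for a positive definite correlation matrix } R. \end{array} \tag{2}$$

Optimization under probabilistic constraints calls for first-order information on $\varphi$. When the set of feasible realizations of $\xi$ is bounded, Royset and Polak [5] obtained gradient formulae from the spheric-radial decomposition. Van Ackooij and Henrion replaced boundedness by a growth condition, first for one inequality [6] and then for systems [7]. The main result of the latter paper, [7, Theorem 3.1], applies near any point where $\xi=0$ is strictly feasible and the gradients $\nabla_xg_j$ grow at most exponentially in $\xi$. It gives the local Lipschitz continuity of $\varphi$ and an upper estimate for its Clarke subdifferential. Our aim is a simpler proof of that theorem.

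The decomposition writes $\varphi(x)$ as an average of probabilities $e(x,v)$ along rays with directions $v$. The difficulty is that the feasible part of a ray can change from bounded to unbounded as $x$ moves. The proof in [7] constructs an implicit function for each constraint, shows that their minimum describes the system, and applies Clarke's maximum and chain rules. It then reaches the unbounded rays through limit lemmas from [6] and a separate argument by contradiction. A compactness argument, Lebourg's mean value theorem and Clarke's theorem on integral functionals finish the proof. One could shorten this by quoting the single-inequality analysis of [6] for each component, but the difficulty would then lie in the quoted result.

The closest later work is that of Hantoute, Henrion and Pérez-Aros [4]. It allows nonsmooth data and infinite-dimensional decisions, which we do not treat. These authors already avoid the implicit function theorem. They estimate the Fréchet subdifferential of $e(\cdot,v)$ by nonsmooth calculus, and then use a covering of the sphere, a subdifferential criterion for Lipschitz continuity, and a theorem interchanging limiting subdifferentials and integrals. Generalized differentiation is also the tool in the extensions [2, 8, 9], even for the single smooth inequality considered in [2].

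We only estimate the right difference quotients of $e(\cdot,v)$ *from above*. On an unbounded ray this is trivial, because $e$ equals its largest possible value $1$. On a bounded ray any one active constraint supplies the estimate through the ordinary chain rule, so the constraints need not be compared with each other. Rolle's argument turns the estimate into a mean value inequality, from which both assertions of the theorem follow.

Several ingredients are known, and we prove them again where they are needed. The lower bound on radial slopes is [6, Lemma 3.1]. The extended-valued radius function and the type of bound in Lemma 2.1 (2.) appear in [4], and the description of the level sets of the radius appears in [2, Lemma 1]. The maximality of $e$ on unbounded rays is used in [7, Corollary 3.2] and [4, Corollary 1] to show that gradients and Fréchet subgradients vanish there. Rolle's argument for one-sided derivatives is classical, and our final integration step follows the standard scheme behind [1, Theorem 2.7.2].

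Section 2 sets up the notation, and Section 3 proves the theorem. Section 4, which is not needed for that proof, shows that the estimate is exact and characterizes differentiability, both under the same assumptions. An exact formula was obtained earlier by Geiersbach and Henrion [3, Theorem 2.4] for possibly nonsmooth constraints that are jointly convex and have a bounded set of feasible realizations.

## 2 Preliminaries

### 2.1 Spheric-radial decomposition

Fix a factorization $R=LL^T$. By polar coordinates, $\xi$ has the law of $\eta L\zeta$, where $\eta$ and $\zeta$ are independent, $\zeta$ has the uniform law $\mu_\zeta$ on the unit sphere $\mathbb S^{m-1}$, and $\eta$ has the Chi-density

$$\chi(r)=\kappa_m r^{m-1}\exp(-r^2/2)\qquad(r\ge0)$$

with a normalizing constant $\kappa_m>0$. The distribution function $F_\eta$ of $\eta$ is an increasing diffeomorphism of $(0,\infty)$ onto $(0,1)$. We extend it continuously by $F_\eta(\infty):=1$.

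### 2.2 The probability function in spheric-radial form

Put $g^m:=\max_j g_j$. Besides (2), we assume from now on the two hypotheses of [7, Theorem 3.1] at a fixed point $\bar x$:

- **(H1)** $g^m(\bar x,0)<0$.
- **(H2)** (Exponential growth.) For each $j$ there are constants $C,\delta_0$ and a neighbourhood of $\bar x$ such that $\|\nabla_xg_j(x,z)\|\le\delta_0\exp\|z\|$ whenever $x$ lies in this neighbourhood and $\|z\|\ge C$.

Since $g^m$ is continuous and the $\nabla_xg_j$ are bounded on compact sets, we can fix an open ball $U$ centred at $\bar x$ and constants $c,\delta>0$ with

$$g_j(x,0)\le-c,\qquad \|\nabla_xg_j(x,z)\|\le\delta\exp\|z\|\qquad\forall x\in U,\ z\in\mathbb R^m,\ j=1,\dots,p. \tag{3}$$

For $(x,v)\in U\times\mathbb S^{m-1}$ define the radius

$$\rho(x,v):=\sup\{r\ge0\mid g^m(x,rLv)\le0\}\in(0,\infty].$$

The function $r\mapsto g^m(x,rLv)$ is continuous, convex and negative at $0$. If it is nonpositive at some $r'>0$, it is therefore negative on $[0,r')$. Hence

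$$\operatorname{sign} g^m(x,rLv)=\operatorname{sign}\big(r-\rho(x,v)\big)\qquad\forall r\in[0,\infty). \tag{4}$$

By (4), the sets $\{\rho>r\}$ and $\{\rho<r\}$ are open, so $\rho:U\times\mathbb S^{m-1}\to(0,\infty]$ is continuous. Thus $e:=F_\eta\circ\rho$ is continuous as well, and conditioning on $\zeta$ gives

$$\varphi(x)=\int_{\mathbb S^{m-1}}e(x,v)\,d\mu_\zeta(v)\qquad\forall x\in U. \tag{5}$$

Let $F(x):=\{v\in\mathbb S^{m-1}\mid\rho(x,v)<\infty\}$. For $v\in F(x)$, write $z=\rho(x,v)Lv$ and put

$$J(x,v):=\{j\mid g_j(x,z)=0\},\qquad a_j(x,v):=-\frac{\chi(\rho(x,v))}{\langle\nabla_zg_j(x,z),Lv\rangle}\,\nabla_xg_j(x,z).$$

The set $J(x,v)$ is nonempty by (4). The vector $a_j(x,v)$ is defined whenever its denominator is nonzero, which by the next lemma is the case for $j\in J(x,v)$. Finally, for $h\in\mathbb R^n$ let

$$A(x,v):=\begin{cases}\{a_j(x,v)\mid j\in J(x,v)\}&\text{if }v\in F(x),\\ \{0\}&\text{otherwise,}\end{cases}\qquad s(x,v;h):=\max_{a\in A(x,v)}\langle a,h\rangle .$$

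**Lemma 2.1** *There is a constant $M$ such that for all $x\in U$, $v\in\mathbb S^{m-1}$ and $h\in\mathbb R^n$:*

1. *If $v\in F(x)$ and $j\in J(x,v)$, then $\langle\nabla_zg_j(x,\rho(x,v)Lv),Lv\rangle\ge c/\rho(x,v)>0$.*
2. *$\|a\|\le M$ for all $a\in A(x,v)$.*
3. *$s(\cdot,v;h)$ is upper semicontinuous at $x$.*

*Proof.* In the situation of 1., let $z=\rho(x,v)Lv$. Convexity and $g_j(x,z)=0$ give $-c\ge g_j(x,0)\ge-\langle\nabla_zg_j(x,z),z\rangle$, which is 1.

By 1. and (3), every $a\in A(x,v)$ satisfies $\|a\|\le b(\rho(x,v))$, where

$$b(r):=\frac{\delta}{c}\,r\chi(r)\exp(\|L\|r),\qquad b(\infty):=0 .$$

Owing to the factor $\exp(-r^2/2)$ in $\chi$, the function $b$ is continuous on $[0,\infty]$. So 2. holds with $M:=\max b$.

For 3., let $w\to x$, so that $\rho(w,v)\to\rho(x,v)$. If $v\notin F(x)$, then

$$s(w,v;h)\le b(\rho(w,v))\|h\|\to0=s(x,v;h).$$

If $v\in F(x)$, then by continuity $v\in F(w)$ and $J(w,v)\subseteq J(x,v)$ for $w$ near $x$. Moreover, $a_j(\cdot,v)$ is defined and continuous near $x$ for $j\in J(x,v)$. Hence

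$$s(w,v;h)\le\max_{j\in J(x,v)}\langle a_j(w,v),h\rangle\to s(x,v;h).\qquad\square$$

### 2.3 Clarke subdifferential and set-valued integral

**Definition 2.1** *If $f$ is Lipschitz near $x\in\mathbb R^n$, its Clarke directional derivative and its Clarke subdifferential at $x$ are*

$$f^\circ(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}{t},\qquad \partial^cf(x):=\{x^*\mid\langle x^*,h\rangle\le f^\circ(x;h)\ \ \forall h\in\mathbb R^n\}.$$

The set $\partial^cf(x)$ equals the convex hull of all limits of gradients $\nabla f(x_k)$ with $x_k\to x$ [1, Theorem 2.5.1], which is the form of the definition used in [7]. We denote convex hulls by $\operatorname{Co}$. As in [7, Remark 3.1], the integral of a set-valued mapping consists of the integrals of its measurable almost everywhere selections.

## 3 Clarke subdifferential of $\varphi$

We begin with the one-sided estimate on which the proof rests.

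**Lemma 3.1** *For all $x\in U$, $v\in\mathbb S^{m-1}$, $h\in\mathbb R^n$ and $a\in A(x,v)$,*

$$\limsup_{t\downarrow0}\frac{e(x+th,v)-e(x,v)}{t}\le\langle a,h\rangle .$$

*Proof.* Given $\Delta>\langle a,h\rangle$, it suffices to show that

$$e(x+th,v)<e(x,v)+t\Delta\qquad\text{for all small }t>0. \tag{6}$$

If $v\notin F(x)$, then $a=0$, so $\Delta>0$. Also $e(x,v)=1$, and (6) follows from $e\le1$.

Otherwise $a=a_j(x,v)$ for some $j\in J(x,v)$. For $t$ near $0$ put $r(t):=F_\eta^{-1}(e(x,v)+t\Delta)$, so that $r(0)=\rho(x,v)$ and $r'(0)=\Delta/\chi(r(0))$. The function $t\mapsto g_j(x+th,r(t)Lv)$ vanishes at $0$. With $z=r(0)Lv$, its derivative there is

$$\langle\nabla_xg_j(x,z),h\rangle+r'(0)\langle\nabla_zg_j(x,z),Lv\rangle=\frac{\langle\nabla_zg_j(x,z),Lv\rangle}{\chi(r(0))}\big(\Delta-\langle a,h\rangle\big),$$

which is positive by Lemma 2.1 (1.). So $g^m(x+th,r(t)Lv)>0$ for small $t>0$. By (4), this means $\rho(x+th,v)<r(t)$, and applying $F_\eta$ gives (6). $\square$

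**Corollary 3.1 (mean value inequality)** *For all $x,y\in U$ and $v\in\mathbb S^{m-1}$ there is a point $w$ on the segment $[x,y]$ with*

$$e(y,v)-e(x,v)\le s(w,v;y-x).$$

*Proof.* Put $h:=y-x$ and $\Delta:=e(y,v)-e(x,v)$. The continuous function $t\mapsto e(x+th,v)-t\Delta$ has the same value at $0$ and $1$, so it attains its minimum over $[0,1]$ at some $\tau<1$. For $w:=x+\tau h$ this gives

$$e(w+th,v)-e(w,v)\ge t\Delta\qquad(0<t\le1-\tau).$$

Lemma 3.1, applied at $w$, yields $\Delta\le s(w,v;h)$. $\square$

We can now prove the theorem of van Ackooij and Henrion.

**Theorem 3.1 ([7, Theorem 3.1])** *Assume (2), and let (H1) and (H2) hold at $\bar x$. Then $\varphi$ is Lipschitz continuous on a neighbourhood $U$ of $\bar x$, and for every $x\in U$*

$$\partial^c\varphi(x)\subseteq\int\limits_{F(x)}\operatorname{Co}\left\{-\frac{\chi(\rho(x,v))\,\nabla_xg_j(x,\rho(x,v)Lv)}{\langle\nabla_zg_j(x,\rho(x,v)Lv),Lv\rangle}\ \middle|\ j\in J(x,v)\right\}d\mu_\zeta(v). \tag{7}$$

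*Here $R=LL^T$, the set $F(x)$ consists of the directions $v$ for which $g^m(x,rLv)=0$ has a solution $r>0$, the number $\rho(x,v)$ is this unique solution, and $J(x,v)$ is the set of indices $j$ with $g_j(x,\rho(x,v)Lv)=0$.*

*Proof.* By (4), the notation agrees with that of Section 2.2. Let $U$ be the ball in (3). Corollary 3.1 and Lemma 2.1 (2.) give

$$|e(y,v)-e(x,v)|\le M\|y-x\|\qquad\forall x,y\in U,\ v\in\mathbb S^{m-1}. \tag{8}$$

By (5), $\varphi$ is Lipschitz on $U$ with constant $M$.

Fix $x\in U$ and denote the right-hand side of (7) by $D(x)$. Since $A(x,v)=\{0\}$ outside $F(x)$, this is the set of integrals over $\mathbb S^{m-1}$ of the measurable selections of $\operatorname{Co}A(x,\cdot)$. These selections form a bounded convex subset of $L^2(\mu_\zeta;\mathbb R^n)$. The subset is closed, because an $L^2$-convergent sequence has a subsequence converging almost everywhere. It is thus weakly compact, and so $D(x)$ is convex and compact.

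Now fix $h\in\mathbb R^n$. For $v\in F(x)$ select $a_j(x,v)$ with the smallest $j\in J(x,v)$ that maximizes $\langle a_j(x,v),h\rangle$, and select $0$ elsewhere. This selection is measurable, since each set $\{v\in F(x)\mid j\in J(x,v)\}$ is Borel and $a_j(x,\cdot)$ is continuous on it. Hence $s(x,\cdot\,;h)$ is measurable and

$$\int_{\mathbb S^{m-1}}s(x,v;h)\,d\mu_\zeta(v)=\max_{d\in D(x)}\langle d,h\rangle . \tag{9}$$

Choose $y_k\to x$ and $t_k\downarrow0$ realizing the upper limit $\varphi^\circ(x;h)$. For each fixed $v$, Corollary 3.1 provides points $w_k\in[y_k,y_k+t_kh]$ with

$$q_k(v):=\frac{e(y_k+t_kh,v)-e(y_k,v)}{t_k}\le s(w_k,v;h).$$

As $w_k\to x$, Lemma 2.1 (3.) gives $\limsup_kq_k(v)\le s(x,v;h)$. The functions $q_k$ are continuous and, by (8), uniformly bounded. So (5), Fatou's lemma and (9) yield

$$\varphi^\circ(x;h)=\lim_k\int_{\mathbb S^{m-1}}q_k\,d\mu_\zeta\le\max_{d\in D(x)}\langle d,h\rangle .$$

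Since $h$ was arbitrary, no element of $\partial^c\varphi(x)$ can be strictly separated from the compact convex set $D(x)$. This proves (7). $\square$

## 4 Exactness of the estimate and differentiability of $\varphi$

Lemma 3.1 holds for *every* element of $A(x,v)$. This also gives the reverse inclusion.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, equality holds in (7) for every $x\in U$.*

*Proof.* Let $d\in D(x)$ be the integral of a selection $\beta$ of $\operatorname{Co}A(x,\cdot)$. The inequality of Lemma 3.1 is preserved under convex combinations, so it holds with $a=\beta(v)$ for almost every $v$. By (8) and Fatou's lemma,

$$\limsup_{t\downarrow0}\frac{\varphi(x+th)-\varphi(x)}{t}\le\langle d,h\rangle\qquad\forall h\in\mathbb R^n. \tag{10}$$

Taking $y=x-th$ in Definition 2.1 and using (10) for $-h$, we obtain

$$\varphi^\circ(x;h)\ge\liminf_{t\downarrow0}\frac{\varphi(x)-\varphi(x-th)}{t}\ge\langle d,h\rangle\qquad\forall h\in\mathbb R^n .$$

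Thus $d\in\partial^c\varphi(x)$. $\square$

**Corollary 4.1** *Under the assumptions of Theorem 3.1, $\varphi$ is Fréchet differentiable at $x\in U$ if and only if $A(x,v)$ is a singleton for $\mu_\zeta$-almost every $v$. In that case $\nabla\varphi(x)$ is the only element of the integral in (7).*

*Proof.* If $A(x,v)$ is a singleton almost everywhere, then $\partial^c\varphi(x)=D(x)$ is a singleton. A locally Lipschitz function on $\mathbb R^n$ is Fréchet differentiable at any point where its Clarke subdifferential is a singleton [1, Proposition 2.2.4].

Conversely, if $\varphi$ is differentiable at $x$, then (10) forces $D(x)=\{\nabla\varphi(x)\}$. By (9), the nonnegative function $s(x,\cdot\,;h)+s(x,\cdot\,;-h)$ has integral zero for every $h$. Letting $h$ run through a basis of $\mathbb R^n$ shows that $A(x,v)$ is a singleton for almost every $v$. $\square$

In particular, $\varphi$ is differentiable at $x$ if exactly one constraint is active for almost every $v\in F(x)$. This is the sufficient condition of [7, Theorem 4.1].
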